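# Settled Specialists: Local Conditions under which α-Rényi Ensembles Withstand a Poisoned Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

An α-Rényi ensemble routes each training example towards the members that explain it well. The objective is non-convex, and we show that even its strict local minimisers can fit a clean subpopulation arbitrarily badly. We identify two checkable conditions that prevent this: no member has a direction of appreciable negative curvature, and appending the average of two members does not appreciably lower the objective.

Consider any subpopulation forming a fraction $w$ of the data, with $\kappa$-strongly convex risk and $\sigma$-sub-Gaussian gradient noise. Suppose that $\alpha<\kappa/(8\sigma^2)$ and that both conditions hold with small enough tolerances. Then most of the subpopulation is routed to members within $O(\kappa^{-1}\sqrt{\beta/(\alpha w)}+\sigma/\kappa)$ of its own optimum. The remaining data are arbitrary and enter only through the sharpness $\beta$ of the trained members. The threshold $1/8$ is exact for these conditions: above it, the error can grow polynomially with the dimension.

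For non-negative losses with bounded second and third derivatives, a descent method meets both conditions in polynomial time, starting from copies of the base model. We also prove a guarantee for non-convex risks on bounded regions, and exponentially accurate recovery of well-separated subpopulations at the population level. For linear preference learning with Gaussian features, we obtain dimension-free error even when most annotators label adversarially.

## 1 Introduction

Post-training data are pooled from many sources, some of which may be hostile. Cordero-Encinar, Tyukin and Duncan [5] proposed to fit such data with an ensemble of adapters coupled through an α-Rényi loss. They argued that the induced routing produces specialists and can confine poisoned examples to a few members. Their evidence includes a stability criterion for a collapsed ensemble and a bound on the gradient contributed by one example. They left open whether the stationary points reached by training retain useful properties.

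This question is hardest when the source of interest is a minority and the parameter is high-dimensional. No single model can then be trusted. The natural goal is a short list containing a good model, which is the *list-decodable learning* problem [2]. Existing algorithms for it are purpose-built and rely on semidefinite programming or recursive filtering of the data [2, 6, 9]. It is not evident that lowering an average of per-example losses could do the same job. Mixture likelihoods have bad local optima even on clean Gaussian data [11].

We prove that the α-Rényi objective does this job, provided that α is small enough and training may append the average of two members. We call an ensemble *settled* if neither this move nor a negative-curvature step makes appreciable progress. The proof has two parts. First, routing at small α extracts little information from sampling noise, so a settled ensemble must share most examples of a source among several members. Second, wherever examples are shared, a large gradient on the source creates negative curvature. Poison can cancel a gradient, but it can offset this curvature only through its own Hessians.

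We make four contributions.

1. We prove that a settled ensemble serves every sufficiently large source with sub-Gaussian noise and strongly convex risk, when $\alpha<\kappa/(8\sigma^2)$. A gradient bound holds without convexity when the members lie in a ball of radius $1/(2\alpha\sigma)$ (Theorem 1). Well-separated sources are recovered with exponentially small population error (Theorem 3).
2. We show that, for settled ensembles, neither the constant $1/8$ nor the rate $(\alpha w)^{-1/2}$ can be improved. Without averaging, the guarantee fails for every α (Theorem 2).
3. For smooth non-negative losses, we reach a settled ensemble in polynomial time. Its size is controlled by the loss of the base model (Theorem 4).
4. For linear preference models with Gaussian features and $T\ge 1/w$ comparisons per annotator, we obtain error $O(1/\sqrt{wT})$ when only a fraction $w$ of annotators label honestly. The number of annotators needed is nearly linear in the dimension (Theorem 5).

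Proofs are in App. A, and App. B discusses related work.

## 2 Setup

### 2.1 The finite-particle objective

Let $L_\theta(z)\ge0$ be the loss of $\theta\in\mathbb R^d$ on an example $z$, such as a sequence negative log-likelihood. We assume that it is $C^2$ in $\theta$. The data distribution $P$ may be empirical or a population. If its support is infinite, we also assume uniformly bounded Hessians and $\mathbb E_PL_0<\infty$, which justifies differentiating under expectations.

For $\alpha>0$, the data term of [5] and its responsibilities are
$$
\mathcal L(\theta_{1:M})=-\frac1\alpha\,\mathbb E_P\log\Big(\frac1M\sum_{i=1}^Me^{-\alpha L_{\theta_i}}\Big),
\qquad
r_i=\frac{e^{-\alpha L_{\theta_i}}}{\sum_je^{-\alpha L_{\theta_j}}}.
$$
We do not include a prior term. Write $g_i=\nabla L_{\theta_i}$ and $V_i=\mathbb E_P[r_i\nabla^2L_{\theta_i}]$. Differentiation gives
$$
\nabla_{\theta_i}\mathcal L=\mathbb E_P[r_ig_i],
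\qquad
\nabla^2_{\theta_i}\mathcal L=V_i-\alpha\,\mathbb E_P\big[r_i(1-r_i)g_ig_i^\top\big].
\tag{1}
$$

The *load* of member $i$ is $\bar r_i=\mathbb E_Pr_i$, and $\widehat Q=\sum_i\bar r_i\delta_{\theta_i}$ is the load-weighted ensemble. The *sharpness* is
$$
\beta=\sum_i\|V_i\|_{\rm op}.
$$
It can be computed from the training data. If every per-example Hessian has norm at most $\beta_0$, then $\beta\le\beta_0$.

### 2.2 Sources

A *source of share $w$* is a probability measure $S$ with $wS\le P$. The remainder $P-wS$ may consist of other sources, poison, or both.

**Definition 1 (Regular source).** Let $\Theta\subseteq\mathbb R^d$ be convex and let $R$ be a $C^1$ function, called the risk of the source. The source is *$\sigma$-regular on $\Theta$ at resolution $H$* if
$$
\big|\mathbb E_\nu\nabla L_\theta-\nabla R(\theta)\big|\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|S)+2}
\tag{2}
$$
for every $\theta\in\Theta$ and every probability measure $\nu\le HS$.

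The basic example is a *$\sigma$-sub-Gaussian* source. This means that $R(\theta)=\mathbb E_SL_\theta$ and
$$
\mathbb E_S\exp\langle u,\nabla L_\theta-\nabla R(\theta)\rangle\le e^{\sigma^2|u|^2/2}\qquad\text{for all }\theta,u.
$$
By the Donsker–Varadhan formula, (2) then holds for every $H$, even without the additive $2$. The finite resolution and the additive constant allow Definition 1 to cover finite samples, as in Section 5. The constant $\sigma$ controls one direction at a time, so the norm of the noise may be of order $\sigma\sqrt d$.

Given a source, we write $\mathbb P$ for the law of the pair $(Z,I)$, where $Z\sim S$ and $I=i$ with conditional probability $r_i(Z)$. Thus $\theta_I$ is the member to which a random example of the source is routed.

### 2.3 Settled ensembles

Write $\theta_{jk}=(\theta_j+\theta_k)/2$.

**Definition 2 (Settled ensemble).** Let $\gamma>0$ and $\zeta\ge0$. An ensemble with $M\ge1/\gamma$ members is *$(\gamma,\zeta)$-settled* if

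- **(S1)** $\nabla^2_{\theta_i}\mathcal L\succeq-(\zeta/M)\,\mathrm{Id}$ for every $i$;
- **(S2)** $\mathcal L(\theta_1,\dots,\theta_M,\theta_{jk})\ge\mathcal L(\theta_1,\dots,\theta_M)-\gamma/\alpha$ for every $j,k$.

The case $j=k$ in (S2) corresponds to cloning a member. Checking the definition takes $M$ eigenvalue computations and $O(M^2)$ evaluations of the objective. It requires no knowledge of which examples belong to a source.

## 3 Specialisation and robustness of settled ensembles

### 3.1 Properties of soft routing

An example may prefer a member merely because of sampling noise. We first bound how much of this noise the routing can capture.

Call an event $F$ for $(Z,I)$ *resolved* if each probability $\mathbb P(F,I=i)$ is either zero or at least $1/H$. Suppose that $p=\mathbb P(F)>0$. Let $m_i=\mathbb P(I=i\mid F)$, and let $\nu_i$ be the law of $Z$ given $F$ and $I=i$. Omitting indices with $m_i=0$, set
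$$
\bar\theta=\sum_im_i\theta_i,\qquad
v^2=\sum_im_i|\theta_i-\bar\theta|^2,\qquad
K=\sum_im_i\,\mathrm{KL}(\nu_i\|S).
$$

**Lemma 1 (Information captured by routing).** Suppose that the source is $\sigma$-regular on $\Theta$ at resolution $H$, that all members lie in $\Theta$, and that $F$ is resolved. Then
$$
\sqrt{2K+2}\le\sqrt{2\log(1/p)+2}+2\alpha\sigma v .
$$
For a $\sigma$-sub-Gaussian source, this holds for every event of positive probability, with both additive $2$'s removed.

### 3.2 Robustness to contamination

The following is our main result. It applies to all sources satisfying its hypotheses simultaneously.

**Theorem 1 (Settled ensembles serve every regular source).** Let $0<\delta\le1/6$. Consider members $\theta_1,\dots,\theta_M\in\Theta$ and a source of share $w$ that is $\sigma$-regular on $\Theta$ at resolution $H\ge M/\delta$. Assume one of the following.

**(a)** The risk $R$ is $\kappa$-strongly convex on $\Theta$, and $8\alpha\sigma^2/\kappa\le\eta<1$.

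**(b)** The members lie in a ball of radius $1/(2\alpha\sigma)$. In this case $R$ need not be convex, and we set $\eta=1/4$.

Suppose that the ensemble is $(\gamma,\zeta)$-settled with
$$
\gamma\le\frac w8\Big(\frac\delta e\Big)^{1/(1-\sqrt\eta)^2}.
\tag{3}
$$
Then there is an event $F$ with $\mathbb P(F)\ge1-3\delta$ such that
$$
\mathbb E\big[\,|\nabla R(\theta_I)|^2\mid F\,\big]^{1/2}\le\rho:=3\sqrt{\frac{\beta+\zeta}{\alpha w}}+3\sigma .
$$

In case (a), if $\nabla R(\theta^\star)=0$ for some $\theta^\star\in\Theta$, then $|\theta_I-\theta^\star|\le|\nabla R(\theta_I)|/\kappa$. Convexity is required only of the source's risk. Individual losses, including those of the poison, may be non-convex.

**Corollary 1 (Quarantine and list decoding).** Under the conditions of Theorem 1,
$$
\widehat Q\big\{|\nabla R|\le\rho/\sqrt\delta\big\}\ge(1-4\delta)\,w,
\qquad
\widehat Q\big\{|\nabla R|\le2\rho\big\}\ge w/3 .
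$$
In particular, with probability at least $1-e^{-t}$, a list of $\lceil3t/w\rceil$ independent draws from $\widehat Q$ contains a member with $|\nabla R|\le2\rho$.

If a fraction $\varepsilon$ of the data is poisoned and the rest forms one regular source, then at most $\varepsilon+4\delta$ of the mass of $\widehat Q$ lies outside the first set.

**Remark 1 (Sequence length).** Suppose that examples contain $T$ tokens and that $\sigma^2,\beta,\zeta,\kappa$ are all of order $T$. Case (a) then permits a constant α and gives parameter error $O((wT)^{-1/2})$. On a fixed ball, case (b) permits $\alpha\asymp T^{-1/2}$ and gives a per-token gradient of size $O(w^{-1/2}T^{-1/4})$. Both errors vanish with $T$ at any fixed poisoning fraction below one.

### 3.3 The critical value of α

We test the hypotheses of Theorem 1 on the loss $L_\theta(z)=\frac12|z-\theta|^2$. Here $\kappa=\beta=1$, and the optimum of a source is its mean.

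**Theorem 2 (Sharpness).** Fix $w\in(0,1)$ and $\gamma>0$.

1. (*The threshold is exact.*) Let $\alpha>1/8$. There is $q>0$, depending only on α, for which the following holds in infinitely many dimensions $d$. Some finitely supported $P$ has a $1$-sub-Gaussian source of share $w$ and a $(\gamma,0)$-settled strict local minimiser of $\mathcal L$, all of whose members are at distance at least $d^q$ from the mean of the source.
2. (*Averaging is needed.*) If (S2) is required only for $j=k$, the same conclusion holds for every $\alpha>0$.
3. (*The rate is attained.*) Let $\alpha>0$ and $0<D<\sqrt{(1-w)/(\alpha w)}$. There are a noiseless source of share $w$ and a $(\gamma,0)$-settled strict local minimiser whose members are all at distance $D$ from it.

Part 1 includes the ordinary mixture likelihood, $\alpha=1$, and allows an arbitrarily small poisoning fraction. Tempering is therefore necessary for a guarantee that is uniform over sub-Gaussian sources. The constant $1/8$ is specific to pairwise averaging.

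### 3.4 Separated sources

If the data consist of well-separated sources, routing also removes the bias that they exert on one another.

**Theorem 3 (Exponentially accurate specialists).** Let $P=\sum_lw_lS_l$ be a finite mixture with all $w_l\ge w$. Suppose that each $S_l$ is $\sigma$-sub-Gaussian, with a $\kappa$-strongly convex risk minimised at $\theta_l^\star$, and that these minimisers are at least $2\Delta$ apart. Assume $\|\nabla^2L_\theta(z)\|_{\rm op}\le\beta_0$ and $\alpha\le\kappa/(32\sigma^2)$. Consider a $(\gamma,\beta_0)$-settled ensemble with $\gamma\le(6e)^{-4}w/8$, and suppose that
$$
\tau:=\alpha\kappa\Delta^2\ge\frac{100\beta_0}{\kappa w}+4\log(2M).
$$
Then, for each source $S_l$, the event $F=\{|\theta_I-\theta_l^\star|<\Delta\}$ has probability at least $1-Me^{-\tau/4}$, and
$$
\mathbb E\big[|\theta_I-\theta_l^\star|^2\mid F\big]\le\frac{6\Delta}{\kappa w}\Big(M\beta_0\Delta\,e^{-\tau/8}+\sum_i|\nabla_{\theta_i}\mathcal L|\Big).
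$$

The last sum vanishes at a stationary point. For Gaussian sources with identity covariance and $\alpha=1/32$, the required separation is $O(\sqrt{1/w+\log M})$.

## 4 Finite-particle training

### 4.1 Reaching a settled ensemble

**Algorithm 1.** Start from $\lceil1/\gamma\rceil$ copies of a base model $\theta_0$. Repeat the following until the ensemble is $(\gamma,\zeta)$-settled.

1. If (S2) fails for a pair $(j,k)$, append $\theta_{jk}$.
2. Otherwise, choose a member $i$ violating (S1) and a unit eigenvector $u$ for the least eigenvalue of $\nabla^2_{\theta_i}\mathcal L$. Replace $\theta_i$ by whichever of $\theta_i\pm s_0u$ gives the smaller objective.

**Theorem 4 (Polynomial-time training).** Let $P$ be uniform on $N$ examples, let $\zeta>0$, and put $B=\mathbb E_PL_{\theta_0}$. Suppose that the losses are $C^3$, with second and third derivatives bounded by $\Lambda$ in operator norm. For the step size $s_0\le1$ given in the proof, Algorithm 1 stops after a number of iterations polynomial in $N,\Lambda,B,\alpha,1/\alpha,1/\gamma,1/\zeta$. The number of members never exceeds
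$$
M_\star=\lceil1/\gamma\rceil+\alpha B/\gamma .
$$
Both bounds remain valid if one interleaves parameter updates that do not increase $\mathcal L$, such as gradient steps with a line search.

### 4.2 Gradient-flow interpretation

The question raised in [5] concerns stationary points in the space of measures. There, a member can also be split infinitesimally.

For $Q=\sum_iq_i\delta_{\theta_i}$ with $q_i>0$, replace the uniform weights in $\mathcal L$ and $r_i$ by $q_i$. Put $J_i=\mathbb E_P[r_ig_ig_i^\top]$. Splitting member $i$ equally between $\theta_i\pm su$ changes the objective by $\frac{s^2}2u^\top(V_i-\alpha J_i)u+o(s^2)$. Every finitely supported Wasserstein-local minimiser therefore satisfies
$$
\mathbb E_P[r_ig_i]=0,\qquad V_i-\alpha J_i\succeq0\qquad\text{for all }i.
\tag{4}
$$
The second condition is the stability criterion of [5], applied to each member's routed data.

**Proposition 1 (Stationary points that are stable under splitting).** Suppose that (4) holds and that $\|\nabla^2L_\theta(z)\|_{\rm op}\le\beta_0$. Consider a $\sigma$-sub-Gaussian source of share $w$, with $\kappa$-strongly convex risk minimised at $\theta^\star$. If $2\alpha\sigma^2<\kappa$, then
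$$
\mathbb E\big[|\theta_I-\theta^\star|^2\big]^{1/2}\le\frac1{\kappa-2\alpha\sigma^2}\sqrt{\frac{\beta_0(1-w)}{\alpha w}} .
$$

This bound tends to zero with the poisoning fraction. However, we have no way to enforce (4) while keeping the ensemble small enough to avoid memorising a finite sample. Definition 2 asks for less and can be met with $M_\star$ members.

## 5 Preference optimisation with malicious annotators

For a log-linear policy, the direct preference optimisation loss [12] is a logistic loss in the difference $X$ between the features of two responses. We treat all comparisons made by one annotator as a single example.

There are $N\ge2$ annotators, each labelling $T$ comparisons with independent features $X_{nt}\sim\mathcal N(0,\mathrm{Id}_d)$. An unknown group of at least $wN$ annotators is fixed before the data are drawn. Given the features, their labels are independent, with
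$$
\Pr(y_{nt}=1\mid X_{nt})=\big(1+e^{-\langle\theta^\star,X_{nt}\rangle}\big)^{-1},\qquad|\theta^\star|\le1 .
$$
An adversary sees all features and all these labels, and then chooses the other labels in $\{\pm1\}$. We use the loss
$$
L_\theta(z_n)=\sum_{t=1}^T\log\big(1+e^{-y_{nt}\langle\theta,X_{nt}\rangle}\big)+T\varphi(|\theta|).
$$
Here $\varphi$ is a fixed smooth penalty with $\varphi=0$ on $[0,1]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[2,\infty)$.

**Theorem 5 (Learning from an honest minority).** There is a constant $\alpha>0$ such that, for each $\delta\in(0,1/6]$, the following holds with a constant $C_\delta$. Suppose that
$$
T\ge1/w,\qquad N\ge C_\delta\,d\,T\,w^{-2}\log N .
$$
Run Algorithm 1 with $\theta_0=0$, $\gamma=(\delta/e)^4w/8$ and $\zeta=T$. With probability at least $1-3/N$, whatever the adversary does, it stops after $\mathrm{poly}(N)$ iterations with at most $C_\delta T/w$ members, and
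$$
\widehat Q\Big\{\theta:|\theta-\theta^\star|\le\frac{C_\delta}{\sqrt{wT}}\Big\}\ge(1-4\delta)\,w .
$$

Neither the error nor the number of members depends on $d$. In particular, the theorem covers $T\ll d$, where one annotator's comparisons are far too few to estimate $\theta^\star$.

## 6 Discussion

For regular sources with strongly convex risk, specialisation and resistance to poisoning follow from the same bound. Increasing α strengthens the negative curvature that exposes a neglected source. It also lets routing respond more strongly to sampling noise. At $\alpha=\kappa/(8\sigma^2)$, this second effect becomes strong enough to sustain a hard partition of a single source that pairwise averaging cannot undo.

The results have limits.

- Poison with very large Hessians can weaken the bound by raising β. This is visible in the training data, and Theorem 5 shows that it cannot happen under label poisoning in that model.
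- Theorem 1 controls the risk of the source. It says nothing about inputs that the source never produces, such as backdoor triggers.
- The bound of Theorem 1 does not tend to zero as $w\to1$. We do not know whether a comparably simple training rule attains the rate of Proposition 1 from polynomially many samples.
- We have not verified Definition 1 for transformer adapters.

## Appendix A. Proofs

For an event $F$, we use the notation of Section 3.1, together with
$$
\nu=\sum_im_i\nu_i,\qquad x=\sqrt{2K+2},\qquad y=\sqrt{2\log(1/p)+2}.
$$
When we use the sub-Gaussian form of Lemma 1, the additive $2$'s are omitted from $x$ and $y$.

### Proof of Lemma 1

The density of $\nu_i$ with respect to $S$ is $r_i(z)\mathbf 1_F(z,i)/(pm_i)\le H$. The density of $\nu$ is at most $1/p\le H$, so $\mathrm{KL}(\nu\|S)\le\log(1/p)$. Define
$$
\xi_\theta=L_\theta-L_{\bar\theta}-R(\theta)+R(\bar\theta).
$$
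Integrating (2) along the segment from $\bar\theta$ to $\theta$ and applying Cauchy–Schwarz gives
$$
\Big|\sum_im_i\mathbb E_{\nu_i}\xi_{\theta_i}\Big|\le\sigma vx,
\qquad
|\mathbb E_\nu\xi_\theta|\le\sigma|\theta-\bar\theta|\,y\quad(\theta\in\Theta).
\tag{5}
$$

For every $z$, Gibbs' inequality gives $\sum_im_i\log r_i(z)\le\sum_im_i\log m_i$. Hence
$$
\begin{aligned}
K-\log\frac1p
&=\sum_im_i\mathbb E_{\nu_i}\log r_i-\sum_im_i\log m_i\\
&\le\sum_im_i(\mathbb E_{\nu_i}-\mathbb E_\nu)\log r_i\\
&=\alpha\sum_im_i(\mathbb E_\nu-\mathbb E_{\nu_i})\xi_{\theta_i}.
\end{aligned}
$$
The last equality holds because $\log r_i+\alpha\xi_{\theta_i}$ is the sum of a function of $i$ alone and a function of $z$ alone, and both cancel.

By (5), $(x^2-y^2)/2\le\alpha\sigma v(x+y)$. Therefore $x\le y+2\alpha\sigma v$. The same proof gives the sub-Gaussian form. It also allows unequal member weights, which only add a function of $i$ to $\log r_i$. ∎

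### Proof of Theorem 1

*Consequences of (S2).* Let $a_{jk}=e^{-\alpha L_{\theta_{jk}}}/\sum_ie^{-\alpha L_{\theta_i}}$. Appending $\theta_{jk}$ decreases $\alpha\mathcal L$ by exactly
$$
\mathbb E_P\log(1+a_{jk})-\log(1+1/M).
\tag{6}
$$
Since $M\ge1/\gamma$, condition (S2) implies
$$
\mathbb E_P\log(1+a_{jk})\le2\gamma .
\tag{7}
$$
Now $a_{ii}=r_i$ and $\log(1+r_i)\ge r_i\log2$. Thus $\bar r_i\le3\gamma$, and
$$
\mathbb P(I=i)\le3\gamma/w .
\tag{8}
$$

Any event can be made resolved by deleting the indices on which it has probability below $1/H$. This removes probability at most $M/H\le\delta$.

*Hard routing is rare.* Let $F$ be the resolved event obtained in this way from $\{r_I(Z)>1/2\}$. We show that $p<\delta$. Suppose instead that $p\ge\delta$.

By (8), each $\nu_i$ has density at least $w/(6\gamma)$ wherever its density is positive. Hence
$$
K\ge\log\frac w{6\gamma}.
\tag{9}
$$
Put $t=2\alpha\sigma v$, so that $x\le y+t$ by Lemma 1. We claim that
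$$
t\le\sqrt\eta\,(t+y).
\tag{10}
$$
In case (b), $v\le1/(2\alpha\sigma)$. Thus $t\le1\le y$, which gives (10) with $\eta=1/4$.

In case (a), every $(z,i)\in F$ satisfies
$$
\alpha\big(L_{\theta_i}(z)-L_{\theta_{jk}}(z)\big)=\log\frac{a_{jk}(z)}{r_i(z)}\le\log2+\log(1+a_{jk}(z)).
$$
Average over $(Z,I)$ given $F$, and independently over $j,k\sim m$. Since $\nu\le P/(wp)$, (7) and (3) give
$$
\sum_im_i\mathbb E_{\nu_i}L_{\theta_i}-\sum_{j,k}m_jm_k\mathbb E_\nu L_{\theta_{jk}}
\le\frac1\alpha\Big(\log2+\frac{2\gamma}{wp}\Big)\le\frac1\alpha .
\tag{11}
$$
Strong convexity gives
$$
\sum_im_iR(\theta_i)-\sum_{j,k}m_jm_kR(\theta_{jk})
\ge\frac\kappa8\sum_{j,k}m_jm_k|\theta_j-\theta_k|^2=\frac{\kappa v^2}4 .
$$
Also, $\sum_{j,k}m_jm_k|\theta_{jk}-\bar\theta|\le v$. By (5), the left side of (11) is therefore at least $\kappa v^2/4-\sigma v(x+y)$. Multiplying the resulting inequality by $16\alpha^2\sigma^2/\kappa$ yields
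$$
t^2\le\eta\big(t(x+y)+2\big)\le\eta\,(t+y)^2,
$$
where we used $x\le y+t$ and $y^2\ge2$. This proves (10).

In both cases, (10) implies $x\le t+y\le y/(1-\sqrt\eta)$. Using (3),
$$
K+1\le\frac{\log(e/\delta)}{(1-\sqrt\eta)^2}\le\log\frac w{8\gamma}.
$$
This contradicts (9), so $p<\delta$.

*Soft routing forces small gradients.* Now let $F$ be the resolved event obtained from $\{r_I(Z)\le1/2\}$, and let all notation refer to this event. Each of the two deletions costs at most $\delta$, and the resolved hard event has probability below $\delta$. Hence $p\ge1-3\delta\ge1/2$ and $y\le2$.

For every unit vector $u$, (1) and (S1) give
$$
\|V_i\|_{\rm op}+\frac\zeta M
\ge\alpha\,\mathbb E_P\big[r_i(1-r_i)\langle g_i,u\rangle^2\big]
\ge\frac{\alpha w\,m_i}4\,\mathbb E_{\nu_i}\langle g_i,u\rangle^2 .
$$
In the second inequality we discarded the non-negative contribution of all data outside the source. Choose $u$ along $\mathbb E_{\nu_i}g_i$, apply Jensen's inequality, and sum over $i$:
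$$
\sum_im_i|\mathbb E_{\nu_i}g_i|^2\le\frac{4(\beta+\zeta)}{\alpha w}.
$$
Let $G^2=\sum_im_i|\nabla R(\theta_i)|^2$. By (2), Minkowski's inequality and Lemma 1,
$$
G\le2\sqrt{\frac{\beta+\zeta}{\alpha w}}+\sigma x
\le2\sqrt{\frac{\beta+\zeta}{\alpha w}}+2\sigma+2\alpha\sigma^2v .
$$
In case (b), the last term is at most $\sigma$. In case (a),
$$
v^2=\frac12\sum_{j,k}m_jm_k|\theta_j-\theta_k|^2
\le\frac1{2\kappa^2}\sum_{j,k}m_jm_k|\nabla R(\theta_j)-\nabla R(\theta_k)|^2
\le\frac{G^2}{\kappa^2},
$$
so the last term is at most $G/4$. In either case, $G\le\rho$. ∎

### Proof of Corollary 1

By Markov's inequality, for $s\ge1$,
$$
\mathbb P\big(|\nabla R(\theta_I)|\le s\rho\big)\ge(1-3\delta)(1-s^{-2}).
$$
Take $s=\delta^{-1/2}$ and $s=2$, and use $\bar r_i\ge w\,\mathbb P(I=i)$. The statement about lists follows from $(1-w/3)^n\le e^{-nw/3}$. ∎

### Proof of Theorem 2

We prove parts 1 and 2 together. Choose $c>\max\{1,1/(2\alpha)\}$. When $\alpha>1/8$, we can and do also require $c<4$. For large $\ell$, set
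$$
M=\lceil2\ell^2e^{\ell^2/2}\rceil,\qquad d=M+1,\qquad
\epsilon=Me^{-\alpha c\ell^2},\qquad D=\epsilon^{-1/3}.
$$
Then $\epsilon=M^{1-2\alpha c+o(1)}\to0$, and eventually $D\ge d^q$ with $q=(2\alpha c-1)/4$. Let $\mathbf e_0,\dots,\mathbf e_M$ be an orthonormal basis. For $1\le i\le M$, put $f_i=\mathbf e_i-M^{-1}\sum_{j=1}^M\mathbf e_j$.

*The source.* Let $S$ be uniform on the points $\ell f_i$, so that its mean is zero. For $u\in\mathbb R^d$, the numbers $u_i=\langle u,f_i\rangle$ satisfy $\sum_iu_i=0$ and $\sum_iu_i^2\le|u|^2$. Since $e^s-1-s\le2(\cosh s-1)$,
$$
\mathbb E_Se^{\langle u,Z\rangle}\le1+\frac2M\sum_{k\ge1}\frac{\ell^{2k}|u|^{2k}}{(2k)!}\le e^{|u|^2/2}.
$$
The last inequality holds term by term, because $(2k)!=2^kk!\,(2k-1)!!$ and
$$
\frac{2\ell^{2k}}{(2k-1)!!}\le2\ell^2\frac{(\ell^2/2)^{k-1}}{(k-1)!}\le M .
$$
Thus $S$ is $1$-sub-Gaussian.

*A stationary ensemble.* Take $\theta_i=c\ell f_i+D\mathbf e_0$. Every member is at distance at least $D$ from zero. Spread the remaining mass $1-w$ uniformly over the points $bf_i+D\mathbf e_0/(1-w)$, where $b\ge\ell$ is chosen below.

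At a data point $tf_i+s\mathbf e_0$ with $t\ge\ell$, we have $L_{\theta_j}-L_{\theta_i}=c\ell t$ for all $j\ne i$. Hence $1-r_i\le\epsilon$ there. The difference $\psi(t)=r_i-r_j$ is continuous in $t$ and lies in $[1-2\epsilon,1]$. By symmetry, each member receives a fraction $1/M$ of both the source and the poison, and
$$
M\nabla_{\theta_i}\mathcal L=\big(c\ell-w\ell\psi(\ell)-(1-w)b\psi(b)\big)f_i .
$$
The coefficient is positive at $b=\ell$. For large $\ell$, it is negative at $b=2c\ell/(1-w)$. Choose $b$ between these values so that it vanishes.

*Local minimality.* The full Hessian in a direction $(h_1,\dots,h_M)$ equals
$$
\frac1M\sum_i|h_i|^2-\alpha\,\mathbb E_P\operatorname{Var}_{i\sim r}\langle g_i,h_i\rangle .
$$
The variance is at most $2\sum_ir_i(1-r_i)\langle g_i,h_i\rangle^2$. By symmetry, $\mathbb E_P[r_i(1-r_i)]\le2\epsilon/M$. Moreover, $|g_i|^2=O(D^2+\ell^2)$ on the data, and $\epsilon(D^2+\ell^2)\to0$. The Hessian is therefore positive definite for large $\ell$. This gives strict local minimality and (S1).

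*Condition (S2).* By (6), it suffices to show that $\mathbb E_P\log(1+a_{jk})\to0$. For $j=k$, this quantity is at most $1/M$, which proves part 2.

For $j\ne k$, consider a data point $tf_i+s\mathbf e_0$ with $i\notin\{j,k\}$. There
$$
L_{\theta_{jk}}-L_{\theta_i}=c\ell t-c^2\ell^2/4\ge c(1-c/4)\ell^2 .
$$
The other data points have total mass $2/M$, and on them this difference is at least $-c^2\ell^2/4$. Since $a_{jk}\le e^{-\alpha(L_{\theta_{jk}}-L_{\theta_i})}$,
$$
\mathbb E_P\log(1+a_{jk})\le e^{-\alpha c(1-c/4)\ell^2}+\frac2M\Big(\log2+\frac{\alpha c^2\ell^2}4\Big).
$$
This tends to zero when $c<4$, which proves part 1.

*Part 3.* In one dimension, take $S=\delta_0$ and place the remaining mass at $D/(1-w)$. Put $M\ge1/\gamma$ members at the overall mean $D$. This ensemble is stationary, and appending an average leaves $\mathcal L$ unchanged. The data variance is $wD^2/(1-w)<1/\alpha$, so the Hessian displayed above is positive definite. ∎

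### Proof of Theorem 3

*Distant members receive little data.* Apply Theorem 1 to $S_l$ with $\eta=1/4$ and $\delta=1/6$. Since $\kappa\le\beta_0$, its bound satisfies
$$
3\sigma\le\rho\le5\sqrt{\beta_0/(\alpha w)}\le\kappa\Delta/2 .
$$
Some member $\vartheta$ therefore lies within $\Delta/2$ of $\theta_l^\star$ and has excess risk at most $\rho^2/(2\kappa)\le\kappa\Delta^2/8$.

Suppose that $D=|\theta_i-\theta_l^\star|\ge\Delta$. Under $S_l$, the difference $L_{\theta_i}-L_\vartheta$ has mean at least $3\kappa D^2/8$. By Jensen's inequality along the segment from $\vartheta$ to $\theta_i$, it is sub-Gaussian with parameter at most $2\sigma D$. Hence
$$
\mathbb E_{S_l}r_i\le\mathbb E_{S_l}e^{-\alpha(L_{\theta_i}-L_\vartheta)}
\le e^{-3\alpha\kappa D^2/8+2\alpha^2\sigma^2D^2}\le e^{-\alpha\kappa D^2/4}.
$$
Summing over such members gives $\mathbb P(F)\ge1-\epsilon$, where $\epsilon=Me^{-\tau/4}\le1/2$. Applying Cauchy–Schwarz in each direction also gives
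$$
|\mathbb E_{S_l}[r_ig_i]|\le\sqrt{\beta_0^2D^2+\sigma^2}\;e^{-\alpha\kappa D^2/8}\le2\beta_0\Delta\,e^{-\tau/8}.
\tag{12}
$$
Here we used $\sigma\le\beta_0D$ and the fact that $De^{-\alpha\kappa D^2/8}$ decreases for $D\ge\Delta$.

*Nearby members are accurate.* A member within $\Delta$ of $\theta_l^\star$ is at distance at least $\Delta$ from every other minimiser. Its gradient is
$$
\nabla_{\theta_i}\mathcal L=w_lp\,m_i\mathbb E_{\nu_i}g_i+\sum_{l'\ne l}w_{l'}\mathbb E_{S_{l'}}[r_ig_i].
$$
By (12),
$$
\sum_im_i|\mathbb E_{\nu_i}g_i|\le A:=\frac2w\Big(2M\beta_0\Delta e^{-\tau/8}+\sum_i|\nabla_{\theta_i}\mathcal L|\Big).
$$
Let $\mathcal E^2=\sum_im_i|\theta_i-\theta_l^\star|^2$, so that $v\le\mathcal E$. The sub-Gaussian form of Lemma 1 gives $x\le2\sqrt\epsilon+2\alpha\sigma\mathcal E$. Writing $R$ for the risk of $S_l$, we obtain
$$
\begin{aligned}
\kappa\mathcal E^2
&\le\sum_im_i\langle\nabla R(\theta_i),\theta_i-\theta_l^\star\rangle\\
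&\le\Delta A+\sigma\mathcal Ex\\
&\le\Delta A+\frac{4\sigma^2\epsilon}\kappa+\frac{5\kappa}{16}\mathcal E^2 .
\end{aligned}
$$
Since $\sigma\le\kappa\Delta/6$, the middle term is at most $M\beta_0\Delta^2e^{-\tau/8}/(9w)$. Rearranging proves the claim. ∎

### Proof of Theorem 4

The objective starts at $B$ and is non-negative. Each appended member lowers it by more than $\gamma/\alpha$. It therefore suffices to show that, while $\mathcal L\le B$ and $M\le M_\star$, each curvature step lowers it by an inverse-polynomial amount.

Let $f(s)$ be the objective after replacing $\theta_i$ by $\theta_i+su$, for $|s|\le1$. Let $h(s)=L_{\theta_i+su}(z)$, and let $r$ be the corresponding responsibility. Then
$$
f'''=\mathbb E_P\big[rh'''-3\alpha r(1-r)h'h''+\alpha^2r(1-r)(1-2r)(h')^3\big].
$$
Non-negativity and smoothness imply $|h'|\le\sqrt{2\Lambda h}$ and $h(s)\le2h(0)+\Lambda$.

At $s=0$, the least member loss on any example is at most $N\mathcal L\le NB$. Throughout the step it is thus at most $U=2NB+\Lambda$. Hence $r\le\min\{1,e^{-\alpha(h-U)}\}$, and $rh^{k/2}\le C(U+1/\alpha)^{k/2}$ for $k=1,3$. It follows that
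$$
|f'''|\le\Gamma:=C'\Big(\Lambda+\alpha\Lambda^{3/2}(U+1/\alpha)^{1/2}+\alpha^2\Lambda^{3/2}(U+1/\alpha)^{3/2}\Big)
$$
for absolute constants $C,C'$.

Set $s_0=\min\{1,\zeta/(M_\star\Gamma)\}$. Since $f''(0)<-\zeta/M_\star$, Taylor's theorem shows that one of the steps $\pm s_0$ lowers $f$ by at least $\zeta s_0^2/(3M_\star)$. There are therefore at most $3BM_\star/(\zeta s_0^2)$ curvature steps. Interleaved updates that do not increase $\mathcal L$ leave the argument unchanged. ∎

### Proof of Proposition 1

Take $F$ to be the whole space, and let $P_i=r_iP/\bar r_i$. By (4), under $P_i$ the vector $g_i$ has mean zero and second-moment matrix at most $(\beta_0/\alpha)\mathrm{Id}$. The density $d\nu_i/dP_i$ is at most $\bar r_i/(wm_i)$, so its variance under $P_i$ is at most $\bar r_i/(wm_i)-1$. By Cauchy–Schwarz,
$$
\sum_im_i|\mathbb E_{\nu_i}g_i|^2\le\frac{\beta_0}\alpha\sum_i\Big(\frac{\bar r_i}w-m_i\Big)=\frac{\beta_0(1-w)}{\alpha w}.
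$$
Let $\mathcal E^2=\mathbb E|\theta_I-\theta^\star|^2$. The sub-Gaussian form of Lemma 1, with unequal weights, gives $x\le2\alpha\sigma v\le2\alpha\sigma\mathcal E$. Hence
$$
\kappa\mathcal E\le\mathbb E\big[|\nabla R(\theta_I)|^2\big]^{1/2}\le\sqrt{\frac{\beta_0(1-w)}{\alpha w}}+2\alpha\sigma^2\mathcal E,
$$
which is the claim. ∎

### Proof of Theorem 5

Let $S$ be the empirical distribution of the $n\ge wN$ honest annotators, and let $R$ be the expected loss of an honest annotator. Then $\nabla R(\theta^\star)=0$. Constants without a subscript $\delta$ depend only on the fixed penalty.

*Size and running time.* Here $B=T\log2$, so $M_\star\le C'_\delta T/w$. For $C_\delta$ large enough, the assumption on $N$ implies $dT\le N$ and $M_\star\le N$. By Markov's inequality, $\sum_{n',t}|X_{n't}|^2\le N^3$ with probability at least $1-1/N$. On this event, $\Lambda\le N^C$ for every choice of labels. Theorem 4 then gives $\mathrm{poly}(N)$ iterations. Steps have length at most one, so all members stay in a fixed ball $\Theta$ about zero of radius $\mathrm{poly}(N)$.

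*Strong convexity.* For $|\theta|\le3$, rotational invariance shows that the expected Hessian of one logistic loss is at least $c\,\mathrm{Id}$. For $|\theta|\ge3$, the Hessian of $\varphi(|\theta|)$ is at least $\mathrm{Id}/3$. Both terms are convex everywhere. Thus $R$ is $\kappa$-strongly convex with $\kappa=c'T$.

*Regularity.* Put $H=M_\star/\delta$. Fix $\theta$ and a unit vector $u$, and let $f=\langle u,\nabla L_\theta-\nabla R(\theta)\rangle$. For an honest annotator, $f$ is a centred sum of $T$ independent terms. Before centring, each is bounded in absolute value by $|\langle u,X\rangle|$. Therefore $\mathbb E\exp(f^2/(C_1T))\le2$.

For $s\ge0$, define
$$
\Phi(s)=\sup_{0\le h\le H}(hs-h\log h+h)=
\begin{cases}
e^s,&s\le\log H,\\
H(1+s-\log H),&s>\log H.
\end{cases}
$$
In both ranges, $e^{\Phi(s)/H}\le1+e^{1+s}/H$. By Chernoff's bound, with probability at least $1-e^{-n/H}$,
$$
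\mathbb E_S\Phi\big(f^2/(C_1T)\big)\le2e+1 .
$$
On this event, take $h=d\nu/dS$ in the definition of $\Phi$. For all probability measures $\nu\le HS$ simultaneously, we obtain
$$
(\mathbb E_\nu f)^2\le\mathbb E_\nu f^2\le C_1T\big(\mathrm{KL}(\nu\|S)+2e\big).
$$

Apply this to a $1/2$-net of the unit sphere and a $1/(2N^C)$-net of $\Theta$, where $C$ is enlarged so that $N^C$ also bounds $\|\nabla^2R\|_{\rm op}$. There are at most $\exp(C_2d\log N)$ pairs. Since $n/H\ge\delta w^2N/(C'_\delta T)$, the union bound fails with probability at most $1/N$ when $C_\delta$ is large. Passing from the nets to all directions and all $\theta\in\Theta$ gives
$$
|\mathbb E_\nu\nabla L_\theta-\nabla R(\theta)|\le2\sqrt{C_1T(\mathrm{KL}(\nu\|S)+2e)}+1 .
$$
Thus (2) holds with $\sigma^2=C_3T$. Choose $\alpha=c'/(32C_3)$, so that case (a) of Theorem 1 holds with $\eta=1/4$.

*Sharpness.* For every annotator $j$ and every choice of labels,
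$$
0\preceq\nabla^2L_\theta(z_j)\preceq\sum_tX_{jt}X_{jt}^\top+T\,\mathrm{Id}.
$$
For a unit vector $u$, the variable $\chi_j=\sum_t\langle X_{jt},u\rangle^2$ is chi-squared with $T$ degrees of freedom. With $t_0=2T+4\log M_\star$,
$$
\mathbb Ee^{(\chi_j-t_0)_+/4}\le1+2^{T/2}e^{-t_0/4}\le1+1/M_\star .
$$
By Chernoff's bound, $N^{-1}\sum_j(\chi_j-t_0)_+\le8/M_\star$ with probability at least $1-e^{-N/M_\star}$. With probability at least $1-1/N$, this holds on an entire $1/4$-net of the sphere of size at most $9^d$.

Since $r_i\chi_j\le r_it_0+(\chi_j-t_0)_+$, all responsibilities then satisfy
$$
\|V_i\|_{\rm op}\le2\big(t_0\bar r_i+8/M_\star\big)+T\bar r_i .
$$
Summing over $i$ and using $1/w\le T$ gives $\beta\le2t_0+16+T\le C''_\delta T$.

*Conclusion.* All three events hold with probability at least $1-3/N$, and none depends on the adversarial labels. On their intersection, Theorem 1 applies with $\rho=O_\delta(\sqrt{T/w})$. Corollary 1 and the inequality $|\theta-\theta^\star|\le|\nabla R(\theta)|/(c'T)$ complete the proof. ∎

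## Appendix B. Related work

**α-Rényi ensembles and annealing.** The objective, the matrix $V-\alpha J$ and the proposed quarantine mechanism are taken from [5]. For quadratic loss, the objective is the free energy of deterministic annealing, where splitting is governed by the routed covariance [13]. Split-and-merge moves are an established heuristic for mixtures [16], and parameter averaging is common in fine-tuning [17]. Our contribution is to show that a curvature test and an averaging test together certify robustness, and to determine the critical value of α for this certificate.

**List-decodable learning.** Charikar, Steinhardt and Valiant [2] treat convex losses by semidefinite programming. In the strongly convex case, their error scales as $\sqrt{\log(2/w)/w}$. Das et al. [6] obtain error $O(\log(2/w)/\sqrt{wT})$ for linear regression from batches by recursive filtering. Our rates have no logarithmic factor. However, we assume stronger tails than these works, and our general bound involves the sharpness β. Higher-moment methods achieve better powers of $w$ for means and linear regression, at greater sample and computational cost [8, 9]. Theorem 2 is a lower bound for settled ensembles only. Using gradient covariance to detect poison is central to [7], and Definition 1 is an entropic form of resilience [15].

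**Landscapes in robust estimation.** The works [4, 19] show that stationary points of certain non-convex problems are robust estimators when the corrupted data are a minority. Their variables are weights on the observations, and their objectives involve spectral norms. Here the variables are model parameters, the objective is an average over examples, and the corrupted data may be a majority.

**Local optima of mixtures.** Jin et al. [11] exhibit bad local optima for Gaussian mixtures. Chen et al. [3] describe all population local minima for separated Gaussian components. Their argument also exploits the negative curvature of shared examples, and it is the closest precedent for the last step in the proof of Theorem 1. Zhou et al. [18] prove global convergence of over-parameterised gradient EM on uncontaminated Gaussian mixtures, with separation at least of order $\sqrt{dM}$. Ghosh [10] analyses general soft-min losses from a suitable initialisation. Theorem 1 requires neither separation nor a warm start.

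**Information bounds.** Controlling selection bias by mutual information goes back to Russo and Zou [14]. The symmetrisation in Lemma 1 is related to the analysis of Gibbs algorithms in [1]. Our version is conditional on an event, which lets us apply it to hard-routed and softly routed examples separately. This is what keeps the error bound free of the number of members.
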